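# Closed-form Filters of Optimal Dimension for Non-linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed-form filter replaces the posterior law of a Hidden Markov Model by a finite vector of coefficients. We determine how long this vector must be. Consider mixing models with $d$-dimensional states, observations of dimension $d'\le d$, and kernels of Sobolev smoothness $\beta>d$. We construct a filter whose total variation error is at most $\varepsilon$, uniformly in time and in the observations, and which has $O(\varepsilon^{-1/s})$ coefficients, where $s=\frac12+\frac\beta d+\frac\beta{d'}$. This order is optimal among filters built on linear or exponential families, even families tailored to the model. A step costs $O(\varepsilon^{-2/s})$ operations, which is $o(\varepsilon^{-4/5})$ at every admissible smoothness. The filter is learned once from evaluations of the kernels. Their number is optimal for the transition kernel, and optimal up to logarithms for the observation kernel. We also obtain the sharp exponents for $d'>d$. At the smoothness where the Gaussian PSD filter of Cantelobre et al. (2024) costs $\varepsilon^{-3/2}$ per step, ours costs $\varepsilon^{-4/37}$.

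## 1 Introduction

In a Hidden Markov Model, a state $X_k$ moves according to a transition density $Q(u,x)$ and is seen only through observations with conditional density $G(x,y)$. The law $\pi_k$ of $X_k$ given observations $y_1,\dots,y_k$ is called the optimal filter. It obeys
$$\pi_k(x)\ \propto\ G(x,y_k)\int Q(u,x)\,\pi_{k-1}(du).\tag{1}$$
A numerical version of (1) raises two questions: whether its errors accumulate, and how much it costs. Under a mixing condition, the first is answered by the exponential forgetting of the filter (Le Gland and Oudjane, 2004). This paper concerns the second.

Particle filters estimate posterior expectations to accuracy $\varepsilon$ with about $\varepsilon^{-2}$ samples per step, and quasi-Monte Carlo variants improve on this (Gerber and Chopin, 2015). Other methods maintain a density. They use exponential families (Brigo et al., 1999), low-rank transfer operators (Liu and Jiang, 2023) or tensor trains (Zhao and Cui, 2024). For finite chains, reduced models have been obtained by balanced truncation (Kotsalis et al., 2008) and by recursions with signed matrices (Vanluyten et al., 2006). We know of no result in this literature that identifies the smallest dimension compatible with a given time-uniform accuracy over a smoothness class.

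The closest work is that of Cantelobre, Ciliberto, Guedj and Rudi (2024). They learn $Q$ and $G$ in the uniform norm by Gaussian PSD Models (Rudi and Ciliberto, 2021) and run (1) exactly on the learned kernels. For smooth mixing models, their main theorem bounds the total variation error by a forgetting term plus $O(\varepsilon)$. All costs are powers of $1/\varepsilon$, and the exponents diverge as the smoothness approaches the Sobolev embedding threshold.

### Approach & Contributions

A filter applies $Q$ only to densities that the recursion itself has produced. These densities depend on arbitrarily long observation histories. We show that they can nevertheless be approximated by linear spaces at the same rate as the likelihoods $G(\cdot,y)$ of a single observation. This rate then multiplies the decay of the singular values of $Q$. Our contributions are the following.

1. We obtain the error bound of Cantelobre et al. (2024), under their hypotheses on $Q$ and $G$, with a smaller exponent for every resource (Theorem 6).
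2. We prove matching lower bounds for the dimension of the filter and for the number of evaluations of each kernel (Theorem 8).
3. We show how to return a Gaussian PSD Model at every step while still improving every exponent (Theorem 9).

The table lists the exponent $x$ in costs of order $\varepsilon^{-x}$, up to logarithms, when $d'=d$. Starred entries are optimal.

| | Cantelobre et al. | Theorem 6 | Theorem 9 (PSD output) |
|---|---|---|---|
| Dimension, or PSD order | $\frac{4d}{\beta-d}$ | $\frac{2d}{4\beta+d}$ ★ | $\frac{2d}{2\beta-d}$ |
| Time per step | $\frac{12d}{\beta-d}$ | $\frac{4d}{4\beta+d}$ | $\frac{6d}{2\beta-d}$ |
| Online memory | $\frac{8d}{\beta-d}$ | $\frac{2d}{\beta}$ | $\frac{4d}{2\beta-d}$ |
| Evaluations of $Q$ | $\frac{2d}{\beta-d}$ | $\frac{4d}{2\beta+d}$ ★ | $\frac{2d}{\beta}$ |
| Evaluations of $G$ | $\frac{2d}{\beta-d}$ | $\frac{2d}{\beta}$ ★ | $\frac{4d}{2\beta-d}$ |
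| Offline time | $\frac{3d}{\beta-d}$ | $\frac{3d}{\beta}$ | $\frac{6d}{2\beta-d}$ |

Section 2 describes the function spaces we compute with, and Section 3 learns the kernels. Section 4 presents the filter, its guarantee and the lower bounds. Section 5 outlines the arguments, and Section 6 treats Gaussian PSD outputs. Complete proofs are in the appendices.

**Notation.** After an affine change of variables, the state and observation spaces are $E=[0,1)^d$ and $F=[0,1)^{d'}$. We write $\|\cdot\|_p$ and $\operatorname{dist}_p$ for the norm and distance of $L^p$. On densities, $\|\cdot\|_{TV}=\|\cdot\|_1$. A kernel $K$ acts by $Kf(x)=\int K(u,x)f(u)\,du$, and $G_y=G(\cdot,y)$. For function spaces $A$ and $W$, $A\cdot W$ is the span of the pointwise products.

Constants $c,C>0$, and those in $O(\cdot)$, depend only on $d,d',\beta$ and the parameters $B,\sigma$ introduced below. The notation $\tilde O$ also hides powers of $\log(1/\varepsilon)$ and one factor $\log(1/\delta)$, where $\delta$ is the failure probability. Costs are counted in exact real arithmetic.

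## 2 Piecewise polynomial models

**Definition 1.** A *cube of level $l$* is a half-open dyadic cube of side $2^{-l}$. On a unit cube of any dimension, $S_l$ is the space of functions that agree, on each cube of level $l$, with a polynomial of degree at most $\lceil\beta\rceil$ in each variable. Let $I_lf\in S_l$ be the cubewise Lagrange interpolant of $f$ at a fixed, rescaled tensor grid of nodes. Put $\Delta_0=I_0$ and $\Delta_l=I_l-I_{l-1}$.

Computing $\Delta_lf$ on one cube of level $l$ takes $O(1)$ evaluations of $f$. Sums, products and integrals of piecewise polynomials of bounded degree take time linear in the number of cubes. So does computing their polynomial moments on all coarser cubes.

**Proposition 2 (Multilevel expansion).** *Let $f\in W_2^\beta([0,1)^D)$ with $\beta>D/2$. Then $f=\sum_l\Delta_lf$ uniformly. For $h\in S_l$ and every cube $\Theta$ of level $l$,*
$$\|\Delta_lf\|_2\le C2^{-l\beta}\|f\|_{W_2^\beta},\qquad \sup_\Theta|h|\le C2^{lD/2}\|1_\Theta h\|_2.\tag{2}$$

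These facts are classical. The first inequality follows by scaling from the Bramble–Hilbert lemma, which holds for fractional orders (Dupont and Scott, 1980). The second is the equivalence of norms on polynomials. Uniform convergence follows from the uniform continuity of $f$.

## 3 Learning the kernels from evaluations

**Assumption 1 (Smoothness).** We have $\beta>\max\{d,(d+d')/2\}$, $\|Q\|_{W_2^\beta(E\times E)}\le B$ and $\|G\|_{W_2^\beta(E\times F)}\le B$.

Cantelobre et al. (2024) work in the same range of $\beta$ and take the kernels to be sums of squares of $W_2^\beta$ functions. That condition implies Assumption 1, because $W_2^\beta$ is an algebra in this range. Our rates involve the following exponents:
$$b=\beta-\frac{d'}2,\qquad \alpha=\frac12+\frac\beta d,\qquad \gamma=\frac12+\frac b{\min(d,d')},\qquad s=\alpha+\gamma,$$
$$\omega=\max\Big\{\frac{d+d'}\beta,\ \frac{d+d'}{b+d/2},\ \frac{d'}b\Big\}.$$
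Assumption 1 gives $b>d/2$, $\alpha>3/2$ and $\gamma>1$. If $d'\le d$, then $\gamma=\beta/d'$ and $\omega=(d+d')/\beta$.

### 3.1 Learning algorithms

Fix a small working precision $\rho$, which will be a constant multiple of $\varepsilon$, and let $\delta\in(0,1/2)$. We read the coarse levels of $Q$ entirely and sample its fine levels.

**Algorithm 1 (LearnTransition).** Let $L$ and $L_Q$ be the least integers with $2^{-L(\beta+d/2)}\le\rho$ and $2^{-L_Q\beta}\le\rho$. For $L<l\le L_Q$, set
$$p_l=2^{-(\beta+d)(l-L)},\qquad a_l=p_l^{-1/2}2^{-l\beta},\qquad t_l=p_la_l2^{-ld/2}.$$

1. Select each cube $\Theta\subset E\times E$ of level $l$ independently with probability $p_l$. On the selected cubes, compute $q_\Theta=1_\Theta\Delta_lQ$.
2. Let $\hat Q_l$ be the sum of $q_\Theta/p_l$ over the selected cubes with $\|q_\Theta\|_2\le t_l$.

Return $\hat Q=I_LQ+\sum_{L<l\le L_Q}\hat Q_l$.

For $G$, we refine only near those observations where refinement is needed. Given cubes $\Theta\subset E$ and $\Gamma\subset F$ of level $l$, let $z_{\Theta\Gamma}$ be the root mean square of $\Delta_lG$ on $\Theta\times\Gamma$. Let $m_\Gamma$ and $v_\Gamma$ be the averages over $\Theta$ of $z_{\Theta\Gamma}$ and $z_{\Theta\Gamma}^2$.

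**Algorithm 2 (LearnObservation).** Let $L_G$ be the least integer with $2^{-bL_G}\le\rho$. With a sufficiently large constant $C_*$, set
$$\eta=\frac\rho{L_G+1},\qquad n_l=\Big\lceil C_*2^{-2bl}\eta^{-2}\log\frac1{\rho\delta}\Big\rceil.$$
For each cube $\Gamma\subset F$ of level $l\le L_G$, independently:

1. Estimate $m_\Gamma$ by averaging over $n_l$ independent uniform cubes $\Theta$. If $n_l\ge2^{ld}$, compute it exactly instead.
2. If the estimate exceeds $\eta/2$, compute $\Delta_lG$ on all of $E\times\Gamma$, and *keep* $\Gamma$ if $m_\Gamma>\eta$.

Return the sum $\hat G$ of the functions $1_{E\times\Gamma}\Delta_lG$ over the kept cubes.

Algorithm 1 combines multilevel parametric integration (Heinrich and Sindambiwe, 1999; Heinrich, 2023) with random matrix sparsification (Achlioptas and McSherry, 2007; Gittens and Tropp, 2009). Algorithm 2 uses Heinrich's (2023, 2024) idea of estimating the norms of rows before deciding where to sample.

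### 3.2 Learning rates

Let $J$ be the least integer with $2^{-Js}\le\rho$.

**Theorem 3.** *Under Assumption 1, with probability at least $1-\delta/2-C\exp(-\rho^{-1/\alpha})$, the algorithms use $O(\rho^{-2/\alpha})$ evaluations of $Q$ and $\tilde O(\rho^{-\omega})$ evaluations of $G$. On the same event, the following hold for all $f$, all $y\in F$ and $0\le j\le J$.*

*(a) Accuracy: $\|(Q-\hat Q)f\|_1\le C\rho\|f\|_\infty$ and $\|G_y-\hat G_y\|_1\le C\rho$.*

*(b) Regularity: $\|\hat G_y\|_\infty\le C$, $\|\hat Qf\|_\infty\le C\|f\|_2$ and $\operatorname{dist}_\infty(\hat Qf,S_{\lceil j/d\rceil})\le C2^{-j/4}\|f\|_2$.*

*(c) There is a space $V\subset S_L$ of dimension $O(2^J)$, spanned by leading right singular vectors of $I_LQ$, such that $\|\hat Qf\|_2\le C2^{-J\alpha}\|f\|_2$ for every $f\perp V$.*

*(d) There are explicit spaces $A_j\subset S_{L_G}$ of dimension $O(2^j)$, independent of $y$, such that $\operatorname{dist}_2(\hat G_y,A_j)\le C2^{-j\gamma}$.*

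*Moreover, $\hat G$ has $\tilde O(\rho^{-d'/\beta})$ kept cubes and $\tilde O(\rho^{-(d+d')/\beta})$ coefficients.*

The proof is in Appendix B. Part (a) holds for all bounded $f$ simultaneously, so one offline sample serves every future observation sequence.

## 4 Reduced models for filtering

### 4.1 Setting

Write $R_yf=G_y\,Qf$ and $\bar R_yf=R_yf/\int R_yf$, so that $\pi_k=\bar R_{y_k}\pi_{k-1}$. The true initial law $\pi_0$ is arbitrary. The algorithm starts from a probability density $\hat\pi_0\le B$. We suppose that its $L^2$ norm and its polynomial moments on cubes are available at unit cost. The uniform density qualifies, as does a fixed Gaussian PSD Model.

**Assumption 2 (Mixing).** There are $\sigma\in(0,1)$ and a probability density $\xi$ such that, for all $k,u,x$,
$$\sigma\xi(x)\le Q(u,x)G(x,y_k)\le\sigma^{-1}\xi(x).$$

This is the mixing assumption of Cantelobre et al. (2024). The density $\xi$ may vanish.

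### 4.2 Reduced filter

Let $T=\lceil8\gamma\rceil$ and $\theta=1+1/(16\gamma)$. For $0\le i,j\le J$, start from $U_j^0=\mathbb R\hat\pi_0$ and define, for $t=0,\dots,T-1$,
$$W_i^t=S_{\lceil i/d\rceil}+\sum_{i'\le i}\hat QU_{i'}^t,\qquad U_j^{t+1}=\mathbb R\hat\pi_0+\sum_{0\le i\le j/\theta}A_{\lfloor j-\theta i\rfloor}\cdot W_i^t.\tag{3}$$
These two operations are the prediction and correction steps, applied to spaces. Although there are only $T$ rounds, the last space approximates trajectories of every length.

**Definition 4.** Let $\Lambda\ge B$. A *$\Lambda$-pseudo-orbit* is a finite sequence $\mu_0=\hat\pi_0,\mu_1,\dots,\mu_k$ with $\|\mu_i\|_2\le\Lambda$ and, for $i\ge1$,
$$\|\mu_i-c_i\hat G_{y_i}\hat Q\mu_{i-1}\|_2\le2^{-J\gamma}\quad\text{for some }y_i\in F\text{ and }|c_i|\le\Lambda.$$

**Proposition 5 (One space for all trajectories).** *On the event of Theorem 3, $\dim U_J^T=O(2^J)$. Every term $\mu$ of every $\Lambda$-pseudo-orbit satisfies*
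$$\operatorname{dist}_2(\mu,U_J^T)\le C_\Lambda2^{-J\gamma},$$
*where $C_\Lambda$ depends on neither $J$ nor the pseudo-orbit.*

The proof is in Appendix C. Let $P$ be the orthogonal projection onto $U_J^T+V+S_0$, and let $e_1=1,e_2,\dots,e_r$ be an orthonormal basis of this space. Offline, we compute
$$\phi_j=\hat Qe_j,\qquad H(y)_{ij}=\int e_i(x)\,\hat G(x,y)\,\phi_j(x)\,dx.$$
The matrix $H(y)$ is a piecewise polynomial in $y$, and we store its coefficients.

**Algorithm 3 (ReducedFilter).** Set $w_0=(\langle\hat\pi_0,e_i\rangle)_{i\le r}$. On receiving $y_k$, compute
$$Z_k=\big(H(y_k)w_{k-1}\big)_1,\qquad w_k=H(y_k)w_{k-1}/Z_k.$$
The estimate at time $k$ is
$$\hat\pi_k(x)=Z_k^{-1}\,\hat G(x,y_k)\sum_{j=1}^rw_{k-1,j}\,\phi_j(x).\tag{4}$$

By induction, $w_k$ is the coordinate vector of $P\hat\pi_k$. Hence
$$\hat\pi_k=Z_k^{-1}\hat G_{y_k}\hat QP\hat\pi_{k-1},\qquad\int\hat\pi_k=1.\tag{5}$$
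Since $S_0$ contains the quadratic polynomials, the mean and covariance of $\hat\pi_k$ can be read from $w_k$.

### 4.3 Stability, robustness and cost

**Theorem 6 (Main theorem).** *Let Assumption 1 hold and fix $\sigma\in(0,1)$. There are constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\exp(-\varepsilon^{-1/\alpha})\le\delta<1/2$, and run Algorithms 1–3 with $\rho=c\varepsilon$. With probability at least $1-\delta$,*
$$\|\pi_k-\hat\pi_k\|_{TV}\le\frac2{\sigma^2\log3}\Big(\frac{1-\sigma^2}{1+\sigma^2}\Big)^{k-1}\|\pi_0-\hat\pi_0\|_{TV}+\varepsilon\tag{6}$$
*simultaneously for all $k\ge1$, all $\pi_0$, and all observation sequences satisfying Assumption 2. On the same event:*

1. *The state has dimension $r=O(\varepsilon^{-1/s})$. A step costs $O(\varepsilon^{-2/s})$ operations, and evaluating $\hat\pi_k$ at a point costs $O(\varepsilon^{-1/s})$.*
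2. *The kernels are evaluated only offline, $O(\varepsilon^{-2/\alpha})$ times for $Q$ and $\tilde O(\varepsilon^{-\omega})$ times for $G$.*
3. *The online memory is $\tilde O(\varepsilon^{-\omega})$, and the offline time is $\tilde O\big((\varepsilon^{-2/\alpha}+\varepsilon^{-\omega})^{3/2}\big)$.*

*The function $\hat\pi_k$ may take negative values. Its normalized positive part is a probability density that also satisfies (6).*

The proof is in Appendix D. Since $s>5/2$, a step always costs $o(\varepsilon^{-4/5})$. Since $s>\beta/d'$, the dimension is $o(\varepsilon^{-d'/\beta})$, a bound whose exponent involves only the dimension of the observations. For $d'=d$ and $\beta=9d$, Cantelobre et al. (2024) obtain time $\varepsilon^{-3/2}$ per step and memory $\varepsilon^{-1}$. Theorem 6 gives $\varepsilon^{-4/37}$ and $\varepsilon^{-2/9}$, the latter up to logarithms.

These comparisons concern exponents in $\varepsilon$. Our constants depend on $\sigma$ and on the bound for $\hat\pi_0$, and we have not optimized them.

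### 4.4 Optimality

**Definition 7.** A filter has *dimension at most $r$* if, for every $k$ and $y$, there is a linear space $\mathcal V_{k,y}$ of measurable functions, of dimension at most $r$, with the following property. Whenever $y_k=y$, the output is $\varphi\circ v$ for some $v\in\mathcal V_{k,y}$ and some non-decreasing $\varphi:\mathbb R\to\mathbb R$. The spaces may depend arbitrarily on the model. Both $v$ and $\varphi$ may depend arbitrarily on the observations.

This definition covers (4) and its normalized positive part. It also covers the Gaussian PSD filter, grid and Galerkin filters, mixtures of fixed components, and exponential families. It does not cover components that move with past observations, such as particles.

Let $\mathcal C$ be the class of models with $\pi_0=1$ whose normalized kernels take values in $[\frac12,\frac32]$ and satisfy $\|Q-1\|_{W_2^\beta},\|G-1\|_{W_2^\beta}\le1$. These models satisfy Assumption 1 with a common $B$. They satisfy Assumption 2 for every observation sequence, with $\sigma=1/4$ and $\xi=1$. Call a filter *$\varepsilon$-accurate* if its total variation error is at most $\varepsilon$ at all times and for all observations.

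**Theorem 8 (Lower bounds).** *For $\beta$ as in Assumption 1 and all sufficiently small $\varepsilon$, the following hold.*

*(a) For some model in $\mathcal C$, every $\varepsilon$-accurate filter has dimension at least $c\varepsilon^{-1/s}$.*

*(b) If the spaces $\mathcal V_{k,y}$ do not depend on $Q$, then $\varepsilon$-accuracy throughout $\mathcal C$ requires dimension at least $c\varepsilon^{-d/\beta}$.*

*(c) Suppose that a randomized, possibly adaptive algorithm evaluates the kernels offline and, for each model in $\mathcal C$, returns an $\varepsilon$-accurate filter of any form with probability at least $3/4$. Then in the worst case it makes at least $c\varepsilon^{-2/\alpha}$ evaluations of $Q$ and at least $c\varepsilon^{-\omega}$ evaluations of $G$.*

The proof is in Appendix E. If $d'\le d$, then $2/s<d/\beta$. By (b), a complete step of Algorithm 3 is then polynomially cheaper than listing the coefficients of a filter on a fixed grid or spectral basis. The exponent $2/\alpha$ in (c) is the known one for computing a single parametric integral (Heinrich and Sindambiwe, 1999). Theorem 6 shows that this many evaluations of $Q$ suffice for the entire infinite recursion. We do not claim that the time or memory bounds are optimal.

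## 5 Outline of the proofs of Theorems 6 and 8

By (5), compression introduces the error $\hat Q(I-P)\hat\pi_k$. Since $I-P$ is a projection,
$$\|\hat Q(I-P)\hat\pi_k\|_2\le\|\hat Q(I-P)\|_{L^2\to L^2}\,\|(I-P)\hat\pi_k\|_2\le C2^{-J\alpha}\,2^{-J\gamma}.$$
This product of two errors is the mechanism behind the iterated Galerkin method of Sloan (1976). The first factor is the classical decay of the singular values of a smooth kernel (Birman and Solomyak, 1977). On its own, it would give dimension $\varepsilon^{-1/\alpha}$.

The main new step is the bound on the second factor, Proposition 5. Suppose that all reachable densities can be approximated at rate $n^{-a}$ by spaces of dimension $O(n)$. Prediction improves the rate to $n^{-a-1/4}$. Correction multiplies by a likelihood, and taking all products of basis functions would square the dimension. A sparse product in the manner of Smolyak (1963) keeps the dimension $O(n)$ and gives the rate $n^{-\min(\gamma,a+1/8)}$. Every reachable density other than $\hat\pi_0$ arises in this way from another one, so the improvement applies to the whole set. After $T$ rounds the rate is $n^{-\gamma}$.

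For the lower bound on the dimension, one observation writes a row of an $N\times N$ sign matrix into the posterior, with amplitude $N^{-\gamma}$. One transition damps it by a factor $N^{-\alpha}$. For a suitable matrix, no space of dimension much less than $N$ reproduces most of the signs. We take this use of sign matrices for lower bounds in $L^1$ from Malykhin (2022).

## 6 Extension: returning Gaussian PSD Models

A Gaussian PSD Model of order $M$ is a positive semi-definite quadratic form in $M$ Gaussians of a common width. It is non-negative by construction. The state of Algorithm 3 can be converted to such a model whenever one is wanted. The conversion uses the Sobolev norms of $\sqrt Q$ and $\sqrt G$, on which the constant in the main theorem of Cantelobre et al. (2024) also depends.

**Theorem 9.** *In Theorem 6, suppose in addition that $\|\sqrt Q\|_{W_2^\beta},\|\sqrt G\|_{W_2^\beta}\le B$. Allow $O(\varepsilon^{-2d/\beta})$ further offline evaluations of $Q$ and $O(\varepsilon^{-(d+d')/b})$ of $G$, and store their values. Then, at any time $k\ge1$, one can compute a Gaussian PSD Model of order $M=O(\varepsilon^{-d/b})$ that integrates to one on $E$ and satisfies (6). The conversion takes $O(M^3)$ operations and $O(M^2)$ additional memory.*

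The construction and its proof are in Appendix F. The Gaussian basis used there is ill-conditioned, so the convention of exact arithmetic matters for this result.

## A Tools

### A.1 Normalization and forgetting

If $\int f>0$, $g\ge0$ and $\int g>0$, then
$$\Big\|\frac f{\int f}-\frac g{\int g}\Big\|_1\le\frac{\|f-g\|_1+|\int f-\int g|}{\int f}\le\frac{2\|f-g\|_1}{\int f}.\tag{7}$$

**Lemma 10 (Le Gland and Oudjane, 2004).** *Under Assumption 2, let $\tau=(1-\sigma^2)/(1+\sigma^2)$ and $\bar R_{k:i+1}=\bar R_{y_k}\circ\dots\circ\bar R_{y_{i+1}}$. For probability measures $\nu,\nu'$ and $k>i\ge0$,*
$$\|\bar R_{k:i+1}\nu-\bar R_{k:i+1}\nu'\|_{TV}\le\frac2{\sigma^2\log3}\,\tau^{k-i-1}\|\nu-\nu'\|_{TV}.$$

### A.2 Tail bounds

We use three standard inequalities for independent random variables.

- **(T1)** A sum of centered variables bounded by $h$, with total variance at most $v$, exceeds $\sqrt{2v\lambda}+h\lambda$ in absolute value with probability at most $2e^{-\lambda}$.
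- **(T2)** A sum of variables in $[0,h]$, with mean at most $m$, exceeds $2m+h\lambda$ with probability at most $e^{-\lambda}$.
- **(T3)** The average of $n$ copies of a non-negative variable with mean $m>0$ and second moment $v$ is at most $m/2$ with probability at most $\exp(-nm^2/(8v))$.

The first is Bernstein's inequality. The others follow from Chernoff's method, using $e^x\le1+2x$ on $[0,1]$ and $e^{-x}\le1-x+x^2/2$ on $[0,\infty)$.

## B Proof of Theorem 3

### B.1 The transition kernel

By definition, $a_l=2^{-L\beta}2^{-(\beta-d)(l-L)/2}$. Since $\beta>d$,
$$\sum_{l>L}a_l\le C2^{-L\beta},\qquad L_Q\le\tfrac32L+1.\tag{8}$$
Fix $L<l\le L_Q$. By (2) and Cauchy–Schwarz,
$$\sum_\Theta\|q_\Theta\|_2^2\le Cp_la_l^2,\qquad\|q_\Theta\|_1\le2^{-ld}\|q_\Theta\|_2.$$

**Accuracy.** Call $\Theta$ *light* if $\|q_\Theta\|_2\le t_l$. The remaining cubes satisfy
$$\sum_{\Theta\text{ not light}}\|q_\Theta\|_1\le2^{-ld}\,Cp_la_l^2/t_l=Ca_l2^{-ld/2}.$$
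Let $\zeta_\Theta$ be the selection indicators, and put $K=\sum_{\Theta\text{ light}}(\zeta_\Theta/p_l-1)q_\Theta$. For fixed $f,g$ bounded by one, $\langle Kf,g\rangle$ is a sum of independent centered variables. Each is at most $a_l2^{-3ld/2}$ in absolute value, and their total variance is at most $Ca_l^22^{-2ld}$.

The form $\langle Kf,g\rangle$ depends only on the orthogonal projections of $f$ and $g$ onto $S_l$. These projections range over a symmetric convex body of dimension $n=\dim S_l=O(2^{ld})$. In the norm it defines, this body has a $\frac14$-net of at most $9^n$ of its points. The supremum of the absolute value of a bilinear form on the body is at most twice its maximum on the net.

Apply (T1) to all pairs of net points, with $\lambda=2n\log9+2^{ld}$. Outside an event of probability $2\exp(-2^{ld})$,
$$\|Kf\|_1\le Ca_l2^{-ld/2}\|f\|_\infty\quad\text{for all }f.$$
By (8), the errors of all these levels sum to at most $C2^{-L(\beta+d/2)}\le C\rho$. Also $\|Q-I_{L_Q}Q\|_1\le C\rho$ by (2). This proves the first half of (a).

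**Size.** The quantity $\|\hat Q_l\|_2^2$ is a sum of independent variables in $[0,a_l^22^{-ld}]$, with mean at most $Ca_l^2$. By (T2), $\|\hat Q_l\|_2\le Ca_l$ outside an event of probability $\exp(-2^{ld})$. Therefore
$$\sum_{L<l\le L_Q}\|\hat Q_l\|_2\le C2^{-L\beta}.\tag{9}$$
The expected number of selected cubes is $\sum_lp_l2^{2ld}\le C2^{2Ld}$. By (T2) with $\lambda=2^{Ld}$, the number of evaluations is $O(2^{2Ld})=O(\rho^{-2/\alpha})$. All the exceptional events so far have total probability at most $C\exp(-2^{Ld})\le C\exp(-\rho^{-1/\alpha})$.

**Regularity.** Since $2^{-Lds}\le2^{-Ld\alpha}\le\rho$, we have $J\le Ld$. Thus $l=\lceil j/d\rceil$ is at most $L$ for $j\le J$. A kernel $K\in S_{l'}$ maps $L^2(E)$ into $S_{l'}$, and (2) gives $\|Kf\|_\infty\le C2^{l'd/2}\|K\|_2\|f\|_2$. By (8) and (9),
$$\|(\hat Q-I_lQ)f\|_\infty\le C\big(2^{-l(\beta-d/2)}+2^{3Ld/4-L\beta}\big)\|f\|_2\le C2^{-ld/4}\|f\|_2.$$
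This gives the distance bound in (b). Taking $l=0$ also gives $\|\hat Qf\|_\infty\le C\|f\|_2$.

**Singular values.** Let $l=\lceil J/d\rceil$. The operator $I_lQ$ has rank at most $n=\dim S_l=O(2^J)$. The operator $I_LQ-I_lQ$ has Hilbert–Schmidt norm at most $C2^{-J\beta/d}$. By Weyl's inequality, the singular value of $I_LQ$ with index $n+2^J$ is at most $C2^{-J\beta/d}2^{-J/2}=C2^{-J\alpha}$.

Let $V$ be spanned by the first $n+2^J$ right singular vectors in $S_L$, or by all of them if there are fewer. It remains to control $\hat Q-I_LQ$. Since $\alpha,\gamma\ge1$, we have $2\alpha\gamma\ge s$, which is equivalent to $1-\frac1{2\alpha}\ge\frac\alpha s$. By (9),
$$\|\hat Q-I_LQ\|_2\le C\rho^{1-1/(2\alpha)}\le C\rho^{\alpha/s}\le C2^{-J\alpha}.$$
This proves (c).

### B.2 The observation kernel

At level $l$, Proposition 2 gives, for $y\in\Gamma$,
$$\sum_\Gamma v_\Gamma\le C2^{-2bl},\qquad\|\Delta_lG(\cdot,y)\|_1\le Cm_\Gamma,\qquad\|\Delta_lG(\cdot,y)\|_2\le C\sqrt{v_\Gamma}.\tag{10}$$

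**Accuracy.** By (T3), a cube with $m_\Gamma>\eta$ fails the test with probability at most $(\rho\delta)^{C_*/C}$. There are $O(\rho^{-d'/b})$ cubes. For $C_*$ large, with probability at least $1-\delta/4$, the kept cubes are exactly those with $m_\Gamma>\eta$. On this event, (10) gives
$$\|G_y-\hat G_y\|_1\le C(L_G+1)\eta+C\sum_{l>L_G}2^{-bl}\le C\rho.$$
Moreover, $\sup|\hat G|\le\sum_l\sup|\Delta_lG|\le C$ by (2). This completes (a) and (b).

**Size.** Write $K=2^l\le C\rho^{-1/b}$ and $h_l=\min\{K^{d'},K^{-2b}\eta^{-2}\}$, so that $h_l\ge c$. Since $m_\Gamma^2\le v_\Gamma$, at most $Ch_l$ cubes of level $l$ are kept.

The estimate of $m_\Gamma$ has second moment at most $v_\Gamma$, so $\Gamma$ passes the test with probability at most $4v_\Gamma/\eta^2$. By (T2), with probability at least $1-\delta/4$, at most $Ch_l\log\frac1{\rho\delta}$ cubes pass at each level. Up to logarithms, steps 2 and 1 of Algorithm 2 at level $l$ therefore cost, respectively,
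$$K^d\min\{K^{d'},K^{-2b}\rho^{-2}\}\qquad\text{and}\qquad K^{d'}\min\{K^d,K^{-2b}\rho^{-2}\}.$$

Since $2b>d$, the first expression is largest at $K=\rho^{-1/\beta}$, where it equals $\rho^{-(d+d')/\beta}$. This also bounds the number of coefficients of $\hat G$. The same calculation without the factor $K^d$ gives $\tilde O(\rho^{-d'/\beta})$ kept cubes.

The second expression increases up to $K=\rho^{-1/(b+d/2)}$ and is a single power of $K$ thereafter. It is thus at most $C\max\{\rho^{-(d+d')/(b+d/2)},\rho^{-d'/b}\}$. Summing over levels gives $\tilde O(\rho^{-\omega})$ evaluations.

**The spaces $A_j$.** For a kept cube $\Gamma$ of level $l$, the restriction of $\Delta_lG$ to $E\times\Gamma$ is a polynomial in $y$. Its $O(1)$ coefficients are functions of $x$ in $S_l$. Let $\mathcal T_\Gamma$ be their span.

Put $l_0=\lceil j/\min(d,d')\rceil$. Define $A_j$ as the sum of the spaces $\mathcal T_\Gamma$ over the following cubes:

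- all kept cubes of level at most $l_0$;
- at each level $l>l_0$, the $\lfloor2^{j-b(l-l_0)}\rfloor$ kept cubes with largest $v_\Gamma$, or all of them if there are fewer.

The first group has $O(2^{l_0d'})$ cubes, and its span lies in $S_{l_0}$, of dimension $O(2^{l_0d})$. Its span therefore has dimension $O(2^j)$. When $d<d'$, we may simply replace this span by $S_{l_0}$, which lies in $S_{L_G}$ because $l_0\le L\le L_G$. The second group has $O(2^j)$ cubes.

By (10), an omitted kept cube of level $l$ has $v_\Gamma\le C2^{-2bl}2^{-j+b(l-l_0)}$. Each $y$ lies in one cube per level, so
$$\operatorname{dist}_2(\hat G_y,A_j)\le C2^{-j/2-bl_0}\sum_{l>l_0}2^{-b(l-l_0)/2}\le C2^{-j\gamma}.$$
This proves (d). ∎

## C Proof of Proposition 5

Let $\mathcal K$ be the set of all terms of all $\Lambda$-pseudo-orbits, and let $\gamma_t=\min(\gamma,t/8)$. We prove by induction on $t\le T$ that, for $0\le j\le J$,
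$$\dim U_j^t\le C2^j,\qquad\sup_{\mu\in\mathcal K}\operatorname{dist}_2(\mu,U_j^t)\le C2^{-j\gamma_t}.\tag{11}$$
Constants may depend on $t$, and those in the error bounds may depend on $\Lambda$. Since $T$ is independent of $J$ and $\gamma_T=\gamma$, this proves the proposition. The case $t=0$ follows from $\|\mu\|_2\le\Lambda$.

Assume (11) at $t$. Then $\dim W_i^t\le C2^i$. Since $\theta>1$,
$$\dim U_j^{t+1}\le1+C\sum_{i\ge0}2^{j-\theta i}2^i\le C2^j.$$

Let $\mu\in\mathcal K$. If $\mu=\hat\pi_0$, it belongs to $U_j^{t+1}$. Otherwise $\mu$ is within $2^{-J\gamma}\le2^{-j\gamma_{t+1}}$ of $c'\hat G_yh$, where $|c'|\le\Lambda$ and $h=\hat Q\mu'$ for some $\mu'\in\mathcal K$. It suffices to approximate $\hat G_yh$.

**Prediction.** For $0\le i\le J$, let $u_i$ be the point of $U_i^t$ nearest to $\mu'$. Apply Theorem 3(b) to $\mu'-u_i$. This gives $h_i\in\hat Qu_i+S_{\lceil i/d\rceil}\subset W_i^t$ with
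$$\|h-h_i\|_\infty\le C2^{-i\kappa},\qquad\kappa=\gamma_t+\tfrac14.$$
Put $h_{-1}=0$. The spaces $W_i^t$ increase with $i$, and $\|h\|_\infty\le C$. Hence $h_i-h_{i-1}\in W_i^t$ and $\|h_i-h_{i-1}\|_\infty\le C2^{-i\kappa}$ for $0\le i\le J$.

**Correction.** Let $i_*=\lfloor j/\theta\rfloor$. For $i\le i_*$, let $g_i$ be the point of $A_{\lfloor j-\theta i\rfloor}$ nearest to $\hat G_y$. Then $u=\sum_{i=0}^{i_*}g_i(h_i-h_{i-1})$ belongs to $U_j^{t+1}$, and
$$\hat G_yh-u=\hat G_y(h-h_{i_*})+\sum_{i=0}^{i_*}(\hat G_y-g_i)(h_i-h_{i-1}).$$
By parts (b) and (d) of Theorem 3, and because $\gamma_{t+1}\le\gamma$,
$$\|\hat G_yh-u\|_2\le C2^{-j\kappa/\theta}+C\sum_{i=0}^{i_*}2^{-(j-\theta i)\gamma_{t+1}}2^{-i\kappa}.$$
Our choice of $\theta$ gives $\theta\gamma_{t+1}\le\gamma_{t+1}+\frac1{16}\le\kappa-\frac1{16}$. Both terms are therefore at most $C2^{-j\gamma_{t+1}}$, which proves (11) at $t+1$. ∎

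## D Proof of Theorem 6

We work on the event of Theorem 3. For $c$ and $\varepsilon_0$ small, its probability is at least $1-\delta$. The rest of the proof is deterministic. Fix an observation sequence satisfying Assumption 2.

### D.1 One-step errors

Let $C_0\ge1$ bound $\sup Q$ and the constants in Theorem 3(b). Set $\Lambda=\max\{B,32C_0^4/\sigma^2\}$. Define $\nu_0=\hat\pi_0$ and $\nu_k=\bar R_{y_k}\hat\pi_{k-1}$. We claim that, for a constant $C_2$ and all small $\rho$, the following hold at every time $k$:

1. $\hat\pi_k$ is well defined and $\|\hat\pi_k\|_\infty\le\Lambda$.
2. $\nu_k$ is a probability density and $\|\hat\pi_k-\nu_k\|_1\le C_2\rho$.
3. $\hat\pi_0,\dots,\hat\pi_k$ is a $\Lambda$-pseudo-orbit.

They hold at $k=0$. Assume them at $k-1$, and write $\mu=\hat\pi_{k-1}$ and $y=y_k$. Since $(I-P)\mu\perp V$, Proposition 5 and Theorem 3(c) give
$$\|\hat Q(I-P)\mu\|_2\le C2^{-J\alpha}2^{-J\gamma}\le C\rho.\tag{12}$$
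Decompose
$$\hat G_y\hat QP\mu-R_y\mu=-\hat G_y\hat Q(I-P)\mu+\hat G_y(\hat Q-Q)\mu+(\hat G_y-G_y)Q\mu.$$
Using (12), Theorem 3(a) and $\|Q\mu\|_\infty\le C_0\Lambda$, we obtain
$$\|\hat G_y\hat QP\mu-R_y\mu\|_1\le C_1\rho,\tag{13}$$
where $C_1$ does not depend on $C_2$. Set $C_2=8C_1/\sigma$, and take $\rho$ small enough that $C_2\rho\le\sigma^2/2$.

By mixing and claim 2 at time $k-1$,
$$R_y\mu\ge R_y\nu_{k-1}-\sigma^{-1}\|\mu-\nu_{k-1}\|_1\,\xi\ge\tfrac\sigma2\,\xi.$$
Thus $\nu_k$ is a probability density and $\int R_y\mu\ge\sigma/2$. By (13), $Z_k\ge\sigma/4$. Now (7) gives $\|\hat\pi_k-\nu_k\|_1\le8C_1\rho/\sigma$, which is claim 2.

Since $\|\mu\|_1\le2$ and $\|\mu\|_\infty\le\Lambda$, we have $\|P\mu\|_2\le\sqrt{2\Lambda}$. Hence
$$\|\hat\pi_k\|_\infty\le\frac4\sigma C_0^2\sqrt{2\Lambda}\le\Lambda,$$
which is claim 1.

Finally, $Z_k^{-1}\le\Lambda$, and (12) gives
$$\|\hat\pi_k-Z_k^{-1}\hat G_y\hat Q\mu\|_2\le C2^{-J\alpha}2^{-J\gamma}.$$
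The right side is at most $2^{-J\gamma}$ once $\rho$ is below a threshold independent of $k$. This is claim 3, and the induction is complete.

### D.2 Propagation in time

By (7), mixing and claim 2,
$$\|\nu_i-\bar R_{y_i}\nu_{i-1}\|_1\le\frac2\sigma\|R_{y_i}(\hat\pi_{i-1}-\nu_{i-1})\|_1\le\frac{2C_2\rho}{\sigma^2}.$$
We use the telescoping sum of Le Gland and Oudjane (2004). With $\bar R_{k:k+1}$ the identity,
$$\nu_k-\bar R_{k:1}\hat\pi_0=\sum_{i=1}^k\Big(\bar R_{k:i+1}\nu_i-\bar R_{k:i+1}\bar R_{y_i}\nu_{i-1}\Big).$$
All the arguments are probability densities. By Lemma 10, the sum has norm at most $C\rho\,(1+\sum_{n\ge0}\tau^n)\le C\rho$. Applying Lemma 10 once more to $\pi_0$ and $\hat\pi_0$ gives
$$\|\pi_k-\nu_k\|_{TV}\le\frac2{\sigma^2\log3}\tau^{k-1}\|\pi_0-\hat\pi_0\|_{TV}+C\rho.\tag{14}$$
Together with claim 2, this proves (6) for $\rho=c\varepsilon$.

Claim 2 also shows that the negative part satisfies $\|\hat\pi_k^-\|_1\le C_2\rho$. The normalized positive part is within $2\|\hat\pi_k^-\|_1$ of $\hat\pi_k$, so it too satisfies (6) after decreasing $c$.

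### D.3 Costs

The evaluation counts are those of Theorem 3, and $r=O(2^J)=O(\rho^{-1/s})$. Put $n_Q=\rho^{-2/\alpha}$, $n_G=\rho^{-\omega}$ and $N=2^{L_Gd}$. Since $\beta>(d+d')/2$, we have $d/b\le(d+d')/\beta$, and so $N=O(n_G)$. The definitions of the exponents give
$$s\ge\frac\beta d+\frac\beta{d'}\ge\frac{4\beta}{d+d'}\ge\frac4\omega,\qquad s\ge1+\frac{2b}d.\tag{15}$$

**Offline time.** The learning algorithms take time proportional to their numbers of evaluations, provided Algorithm 1 draws the geometric gaps between selected cubes. The singular value decomposition of $I_LQ$ costs $O(n_Q^{3/2})$.

All functions in (3) lie in $\mathbb R\hat\pi_0+S_{L_G}\cdot S_{L_G}$ and have $O(N)$ coefficients. A product costs $O(N)$. Applying $\hat Q$ costs $O(N+n_Q)$: compute the moments on all dyadic cubes, apply the stored blocks, and add the levels. The counts in Appendices B.2 and C bound the lengths of spanning lists as well as the dimensions. Thus (3) costs $O(2^J(N+n_Q))$, and orthonormalization costs $O(4^JN)$.

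Each kept cube $\Gamma$ contributes to $H$ the matrix polynomial $y\mapsto\int e_i\phi_j\,\Delta_lG(\cdot,y)$ on $\Gamma$. We first compute the moments of all products $e_i\phi_j$, and then these polynomials, in total time $\tilde O(4^Jn_G)$. By (15), $4^J=O(n_G^{1/2})$. The offline time is therefore $\tilde O((n_Q+n_G)^{3/2})$.

**Online time.** With each kept cube, store the sum of its matrix polynomial and those of the larger kept cubes containing it. Then $H(y)$ is read from the smallest kept cube containing $y$. Binary search at each level finds this cube in $O(\log^2(1/\rho))$ operations. Evaluating $H(y)$ and multiplying by it cost $O(4^J)$. Evaluating (4) at a point costs $O(2^J)$.

**Memory.** We store $\hat G$, the functions $\phi_j\in S_{L_Q}$, and $H$. Their sizes are
$$\tilde O(\rho^{-(d+d')/\beta}),\qquad O(\rho^{-1/s-d/\beta}),\qquad\tilde O(\rho^{-2/s-d'/\beta}).$$
By (15), $1/s\le d'/\beta$ and $2/s\le d/(b+d/2)$. Each of the three exponents is therefore at most $\omega$. ∎

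## E Proof of Theorem 8

Fix smooth functions $\psi$ and $\chi$, compactly supported in $(0,1)^d$ and $(0,1)^{d'}$, with integral zero and absolute value at most one. Require that $\psi=1$ on a set $\Omega$ of positive measure, and that $\chi$ take the value one. Let $\psi_j$, for $j\le N=K^d$, be the copies of $\psi$ on the cubes of side $1/K$ that tile $E$. Define $\chi_i$ in the same way on $F$, at scale $1/K'$.

Every perturbation $h$ below is a linear combination of disjointly supported translates of one rescaled smooth function. If its finest scale is $1/K''$, then
$$\|h\|_{W_2^\beta}\le C(K'')^\beta\|h\|_2.\tag{16}$$
For integer orders this follows by differentiation, and for other orders by interpolation.

### E.1 Dimension

**Lemma 11.** *For large $N$ there is a matrix $\Sigma\in\{-1,1\}^{N\times N}$ with the following property. Let $\lambda>0$ and $f_i=1+\lambda\sum_j\Sigma_{ij}\psi_j$. Suppose that $\hat f_i=\varphi_i\circ v_i$, where the $\varphi_i$ are non-decreasing and the $v_i$ lie in a space of dimension $r\le N/100-1$. Then*
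$$\max_i\|f_i-\hat f_i\|_1\ge\lambda|\Omega|/10.$$

*Proof.* For $\ell\le N/2$, the real $N\times N$ matrices of rank at most $\ell$ with no zero entry have at most $(4eN/\ell)^{2\ell N}$ sign patterns (Warren, 1968; Alon et al., 1985; see Malykhin, 2022, Section 3.3). For $\ell=\lfloor N/100\rfloor$, this number is at most $2^{0.21N^2}$. A Hamming ball of radius $N^2/10$ has at most $2^{0.47N^2}$ elements. Some $\Sigma$ therefore differs from all these patterns in more than $N^2/10$ entries.

For $z\in\Omega$, let $x_j(z)$ be its copy in the $j$th cube, so that $f_i(x_j(z))=1+\lambda\Sigma_{ij}$. By monotonicity, there is a threshold $t_i$, distinct from all the values $v_i(x_j(z))$, such that $\hat f_i(x_j(z))>1$ exactly when $v_i(x_j(z))>t_i$.

The matrix $(v_i(x_j(z))-t_i)_{ij}$ has rank at most $r+1$. Hence $|f_i-\hat f_i|(x_j(z))\ge\lambda$ for at least $N^2/10$ pairs $(i,j)$. Integrating over $z\in\Omega$, with Jacobian $1/N$, gives $\sum_i\|f_i-\hat f_i\|_1\ge\lambda|\Omega|N/10$. ∎

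**Proof of (a).** Take $K'=\max\{K,\lceil N^{1/d'}\rceil\}$, which is of order $N^{1/\min(d,d')}$. Use $N$ of the functions $\chi_i$, and set
$$G(x,y)=1+c_0N^{-\gamma}\sum_{i,j\le N}\Sigma_{ij}\chi_i(y)\psi_j(x),\qquad Q(u,x)=1+c_0N^{1-\alpha}\sum_{j\le N}\psi_j(u)\psi_j(x).$$
By (16), the two perturbations have Sobolev norms at most $Cc_0N^{-\gamma}(K')^bN^{1/2}$ and $Cc_0N^{1-\alpha}K^\beta N^{-1/2}$. Both are $O(c_0)$. The kernels are normalized because $\psi$ and $\chi$ have integral zero. For $c_0$ small, the model thus belongs to $\mathcal C$.

Choose $y_1$ with $\chi_i(y_1)=1$, and fix $y_2$ outside the supports of all the $\chi_i$. Since $Q\pi_0=1$, we get $\pi_1=G_{y_1}$ and
$$\pi_2=Q\pi_1=1+\lambda\sum_j\Sigma_{ij}\psi_j,\qquad\lambda=c_0^2\|\psi\|_2^2\,N^{-s}.$$
Take the largest $K$ for which $\lambda|\Omega|/10>\varepsilon$. Then $N\ge c\varepsilon^{-1/s}$. Lemma 11, applied to the space $\mathcal V_{2,y_2}$, shows that every $\varepsilon$-accurate filter has dimension greater than $N/100-1$.

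**Proof of (b).** Take $G=1$ and the $N$ kernels $Q^i(u,x)=1+c_0K^{-\beta}\sum_j\Sigma_{ij}\psi_j(x)$. Their filters at time one are the functions $f_i$ with $\lambda=c_0N^{-\beta/d}$. Lemma 11 applies as before.

### E.2 Evaluations of the transition kernel

Take $G=1$ and
$$Q(u,x)=1+c_0K^{-\beta}\sum_{i,j\le N}\Sigma_{ij}\psi_i(u)^2\psi_j(x),$$
where the signs are now independent and uniform. These models lie in $\mathcal C$ by (16). Their filters at time one are
$$\pi_1=1+\lambda\sum_jT_j\psi_j,\qquad T_j=\sum_i\Sigma_{ij},\qquad\lambda=c_0\|\psi\|_2^2K^{-\beta}/N.$$
Given the output $\hat\pi_1$ for a fixed observation, put $\hat T_j=\langle\hat\pi_1,\psi_j\rangle/(\lambda\|\psi_j\|_2^2)$. Then
$$\|\hat\pi_1-\pi_1\|_1\ge\sum_j|\langle\hat\pi_1-\pi_1,\psi_j\rangle|=\frac{\lambda\|\psi\|_2^2}N\sum_j|\hat T_j-T_j|.$$

An evaluation reveals at most one sign. After at most $N^2/4$ evaluations, at least $N/2$ columns have at least $N/2$ unread signs each. Conditionally on the answers and on the algorithm's randomness, the unread signs remain independent and uniform.

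A sum of at least $N/2$ such signs has atoms of mass $O(N^{-1/2})$. In these columns, the events $|\hat T_j-T_j|\ge c\sqrt N$ are thus conditionally independent, each with probability at least $3/4$ for large $N$. With probability tending to one, at least $N/4$ of them occur. The error is then at least $c\lambda\sqrt N\ge cN^{-\alpha}$. Taking $N$ to be a small constant multiple of $\varepsilon^{-1/\alpha}$ proves the first bound in (c).

### E.3 Evaluations of the observation kernel

Take $Q=1$ and $K'=K$. All the models below lie in $\mathcal C$ by (16), and they satisfy $\pi_1=G_{y_1}$.

First let $G=1+c_0K^{-\beta}\sum_{i,j}\Sigma_{ij}\chi_i(y)\psi_j(x)$, with $K^{d+d'}$ independent uniform signs. After at most $K^{d+d'}/2$ evaluations, some row $i$ has at least $K^d/2$ unread signs. Choose $y_1$ with $\chi_i(y_1)=1$. For each unread $j$, conditionally independently and with probability at least $1/2$,
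$$|\langle\hat\pi_1-\pi_1,\psi_j\rangle|\ge c_0K^{-\beta}\|\psi_j\|_2^2.$$
The error is therefore at least $cK^{-\beta}$ with probability tending to one. This gives the lower bound $c\varepsilon^{-(d+d')/\beta}$.

Next consider the two families
$$G^{ij}=1+c_0K^{-\beta+(d+d')/2}\chi_i(y)\psi_j(x),\qquad G^i=1+c_0K^{-b}\chi_i(y)\psi(x).$$
They have $K^{d+d'}$ and $K^{d'}$ members, and the perturbations within each family have disjoint supports. In the norm $\sup_y\|\cdot\|_{L^1(E)}$, their members are at distance $cK^{-b-d/2}$ and $cK^{-b}$, respectively, from $G=1$.

Suppose the number of evaluations is at most a quarter of the size of one family. Run the algorithm with the same randomness on $G=1$ and on a uniformly chosen member of that family. The two runs coincide with probability at least $3/4$, and each succeeds with probability at least $3/4$. Some output is then $\varepsilon$-accurate for both models, so their distance is at most $2\varepsilon$.

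Choosing the largest $K$ for which the distance exceeds $2\varepsilon$ gives the lower bounds $c\varepsilon^{-(d+d')/(b+d/2)}$ and $c\varepsilon^{-d'/b}$. Together with the first bound, these prove the bound $c\varepsilon^{-\omega}$. ∎

## F Proof of Theorem 9

**A space of Gaussians.** Let $K=2^{L_G}$, and let $\mathcal G$ be spanned by the $M=(K+1)^d$ functions $e^{-|x-j/K|^2}$ with $j\in\{0,\dots,K\}^d$. Its elements are $e^{-|x|^2}$ times the polynomials of degree at most $K$ in each of the variables
$$t_i=\frac{e^{2x_i/K}-1}{e^{2/K}-1}.$$
The map $x\mapsto t$ is a diffeomorphism of the unit cube. Its derivatives of each order, and those of its inverse, are bounded uniformly in $K$.

Polynomials of degree $K$ in each variable approximate $h\in W_2^b$ in $L^2$ to within $CK^{-b}\|h\|_{W_2^b}$ (Canuto and Quarteroni, 1982). Changing variables gives
$$\operatorname{dist}_2(h,\mathcal G)\le C\rho\|h\|_{W_2^b(E)}.\tag{17}$$
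Let $\Phi$ be the column vector of an orthonormal basis of $\mathcal G$ in $L^2(E)$. For every matrix $\mathsf A\succeq0$, the function $\Phi^\top\mathsf A\Phi$ is a Gaussian PSD Model of order $M$, and its integral on $E$ is $\operatorname{tr}\mathsf A$.

**Construction.** Put $q=\sqrt Q$, $g=\sqrt G$, $\hat q=I_{L_Q}q$ and $\hat g=I_{L_G}g$. The interpolants use the stated numbers of evaluations. By (2) and the argument giving (10), they are bounded by $C$ and satisfy
$$\|q-\hat q\|_2\le C\rho,\qquad\sup_y\|g_y-\hat g_y\|_2\le C\rho.\tag{18}$$
At time $k$, compute
$$\mathsf a(u)=\int\hat q(u,x)\hat g(x,y_k)\Phi(x)\,dx,\qquad\mathsf A=\int\mathsf a(u)\mathsf a(u)^\top\hat\pi_{k-1}(u)\,du.$$
Write $\mathsf A=\mathsf A_+-\mathsf A_-$ for the spectral decomposition into positive and negative parts. Return $\Phi^\top\mathsf A_+\Phi/\operatorname{tr}\mathsf A_+$.

The function $\mathsf a$ is a piecewise polynomial on $O(M)$ cubes, with values in $\mathbb R^M$. Integrals of polynomials against Gaussians on cubes have closed forms in terms of the error function. Computing $\Phi$, $\mathsf a$, $\mathsf A$ and $\mathsf A_+$ therefore takes $O(M^3)$ operations and $O(M^2)$ memory.

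**Error.** Let $f(u,x)=q(u,x)g(x,y_k)$ and $\hat f(u,x)=\mathsf a(u)^\top\Phi(x)$. The trace theorem gives $\sup_y\|g_y\|_{W_2^b(E)}\le C$. Also $\int\|q(u,\cdot)\|_{W_2^b}^2\,du\le C$, and $W_2^b(E)$ is an algebra because $b>d/2$. Hence $\int\|f(u,\cdot)\|_{W_2^b}^2\,du\le C$.

The function $\hat f(u,\cdot)$ is the orthogonal projection of $\hat q(u,\cdot)\hat g_{y_k}$ onto $\mathcal G$. So (17) and (18) give $\|f-\hat f\|_2\le C\rho$. By claim 1 of Appendix D.1 and Cauchy–Schwarz,
$$\|\Phi^\top\mathsf A\Phi-R_{y_k}\hat\pi_{k-1}\|_1\le\Lambda\|\hat f^2-f^2\|_1\le C\rho.$$

Moreover, $\mathsf A\succeq-\int\mathsf a\mathsf a^\top\hat\pi_{k-1}^-$, and $|\mathsf a(u)|\le C$ by Bessel's inequality. By claim 2,
$$\|\Phi^\top\mathsf A_-\Phi\|_1=\operatorname{tr}\mathsf A_-\le\int|\mathsf a(u)|^2\,\hat\pi_{k-1}^-(u)\,du\le C\rho.$$

Thus $\Phi^\top\mathsf A_+\Phi$ is within $C\rho$ of $R_{y_k}\hat\pi_{k-1}$ in $L^1$. The latter function is non-negative and has integral at least $\sigma/2$. By (7), the output is within $C\rho$ of $\nu_k$. After decreasing the constant in $\rho=c\varepsilon$, (14) gives (6). ∎
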